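# Optimal Rates and Constants for Least Squares Training of Single Hidden Layer Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

McCaffrey and Gallant showed that a cosine squasher network trained by least squares estimates a function of $d$ variables with $m\ge d$ square integrable derivatives with squared error $O_p(n^{-2m/(2m+d+5)+\epsilon})$. We show that different bounds on the connection strengths give exactly the optimal rate $n^{-2m/(2m+d)}$, with no logarithmic factor. All weights are trained, every $m>d/2$ is allowed, and the errors need only a finite variance. When the input density is bounded away from zero, the derivatives of the same network converge at their optimal rates on interior cubes. For logistic networks and uniform inputs we also determine the exact asymptotic constant in the worst case error of the least squares network. An average of such networks, selected by the data, attains Pinsker's constant for every $m>0$, so that no estimator does better even by a constant factor. The proofs enclose each class of networks between two linear spaces.

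Key words: Nonparametric Regression, Sieve Estimation, Derivative Estimation, Pinsker's Constant

## 1. Introduction.

Stone (1982) proved that the best rate for the squared $L_2$ error in estimating an $m$ times differentiable regression function of $d$ variables is $n^{-2m/(2m+d)}$. Building on work of Barron (1994), McCaffrey and Gallant (1991) asked how near a single hidden layer network trained by least squares comes to this rate. For the cosine squasher of Gallant and White (1988) they obtained $n^{-2m/(2m+d+5)+\epsilon}$. They assumed $m\ge d$ and symmetric errors with $(2m+d+5)/2$ moments. For bounded errors, with separate bounds on the inner and outer weights, they reduced the 5 to 1. They left rates for derivatives as an open problem.

For other activation functions the gap has since been narrowed to logarithms. Maiorov (2006) treats sigmoidal networks, and Tinsi and Dalalyan (2021) lose a factor $\log^2n$ with aggregates of them. Yang and Zhou (2024) lose a factor $\log n$ with truncated ReLU networks, for bounded errors and smoothness below $(d+3)/2$. Li et al. (2026) treat powers of the ReLU, again up to logarithms. Liu et al. (2019) and Nagler (2026) remove the logarithm by using deep networks. None of these results identifies the constant in the error.

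This paper makes two improvements. First, least squares over cosine squasher networks attains Stone's rate exactly, for the function and for its derivatives, when the errors have two moments (Theorem 3). A version whose weight bounds are chosen from the data attains the rate for the function under hypotheses weaker than those of McCaffrey and Gallant (Corollary 1a). Second, for logistic networks we go from rates to constants. We compute the worst case constant of the least squares network (Theorem 4) and show that an average of least squares networks attains the smallest constant possible for any estimator (Theorem 5 and Corollary 1b).

The logarithms in earlier work typically come from counting weights. We instead show that all the admissible networks, of whatever width, lie near one linear space. For logistic networks with inner weights of length at most $\Gamma$ and outer weights of total size at most $\Delta$, that space consists essentially of the frequencies below $\Gamma\log\Delta/\pi$, and this threshold is sharp.

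Several ingredients are borrowed. Mhaskar (1996) built polynomials from nearly flat units. Emschwiller et al. (2020) compare networks with polynomial regression, and Kohler (2025) uses smoothness of the activation to bound complexity independently of width. The ridge representation behind Theorem 2b is that of Fu and Wang (2026); see also Mao et al. (2024). The count of dimensions follows the idea of Landau (1967). The optimal constant and the prior in Theorem 5 are due to Pinsker (1980), and Nussbaum (1985) carried them to regression. Hansen (2007) studies averages of nested linear regressions, and Rigollet and Tsybakov (2007) obtain sharp adaptation by sample splitting.

Section 2 describes the model and the networks and states a general theorem. Section 3 gives the approximation results and Section 4 the statistical ones. Section 5 discusses their limits. Proofs are in the appendix.

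## 2. Background.

The training set consists of independent copies $(x_t,y_t)$, $t=1,\dots,n$, of a pair satisfying
$$y=f(x)+e .$$
The input has distribution $\mu$ on an open cube $\mathcal X\subset(0,2\pi)^d$ with sides of length $a$ parallel to the axes. The first assumption below is always in force. The others are used only where stated.

**Assumption 1.** $\mu$ has a bounded density, $E(e\mid x)=0$ and $E(e^2\mid x)\le\sigma^2$.

**Assumption 2.** The density of $\mu$ is bounded away from zero on $\mathcal X$.

**Assumption 3.** $\mu$ is uniform on $\mathcal X$, and $e$ is independent of $x$ with a fixed distribution of variance $\sigma^2>0$.

Let $\hat F(\xi)=\int F(x)e^{-i\xi'x}dx$. For real $m>0$, the ball $\mathcal F(m,R)$ consists of the restrictions $f$ to $\mathcal X$ of real functions $F$ with
$$\|F\|_m^2=(2\pi)^{-d}\int(1+|\xi|^2)^m|\hat F(\xi)|^2d\xi\le R^2 .$$
By the Sobolev extension theorem, every regression function allowed by McCaffrey and Gallant belongs to such a ball. We assume $f\in\mathcal F(m,R)$ and allow $f$ to vary with $n$, so all $O_p$ and $o_p$ statements are uniform over the ball.

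Let $f_K$ have Fourier transform $\hat F(\xi)1\{|\xi|\le K\}$. Plancherel's theorem gives
$$\|\partial^\alpha(f-f_K)\|_{L_2(\mathcal X)}\le RK^{|\alpha|-m},\qquad|\alpha|\le m.\tag{1}$$
Throughout,
$$\kappa=n^{1/(2m+d)},\qquad\delta=\kappa^{-m},\qquad\text{so that}\qquad\delta^2=\kappa^d/n=n^{-2m/(2m+d)} .$$
We write $\|\cdot\|_\mu$ for the $L_2(\mu)$ norm and $\|\cdot\|_\infty$ for the supremum over $\mathcal X$. The sample inner product is $\langle g,h\rangle=n^{-1}\sum_tg(x_t)h(x_t)$, with norm $\|\cdot\|_n$. It is also applied to the vectors $y$ and $e$. Constants $C$ and $c$ are positive and do not depend on $n$ or $f$, and $\asymp$ means equality up to such constants.

A network with $q$ hidden units has output
$$g(x)=\beta_0+\sum_{j=1}^q\beta_j\psi(\gamma_j'x+\gamma_{j0}).$$
We use two estimation spaces. In the first, $\psi$ is the cosine squasher, equal to $(1+\sin v)/2$ for $|v|\le\pi/2$ and constant on either side. The space $\Lambda^c(K,B,q)$ is defined by
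$$\sum_{j=0}^q|\beta_j|\le n^{100dK},\qquad\sum_{j=1}^q\sum_{k=0}^d|\gamma_{jk}|\le\frac14,\qquad\|g\|_\infty\le B .$$
For $B=\infty$ this is the space with two weight bounds from the last section of McCaffrey and Gallant, with new values for the bounds.

In the second, $\psi(v)=1/(1+e^{-v})$. With $\rho=2\pi\sqrt d+1$, the space $\Lambda(\Gamma,\Delta,q)$ is defined by
$$\sum_{j=0}^q|\beta_j|\le\Delta,\qquad|\gamma_j|\le\Gamma,\qquad|\gamma_{j0}|\le\rho\Gamma .$$
Here $|\cdot|$ is Euclidean length, and $q=\infty$ allows any finite number of units. A least squares network is a measurable minimizer of $\|y-g\|_n$ over the estimation space.

We say that a class $G_n$ is *close to* a class $H_n$ if
$$\sup_{g\in G_n}\inf_{h\in H_n}\|g-h\|_\infty=O(1/n).$$
This relation is transitive. For a finite dimensional space $W$ of bounded functions, let $\zeta(W)$ be the least constant with $\|w\|_\infty^2\le\zeta(W)\|w\|_\mu^2$ on $W$. The following theorem adapts standard arguments for linear least squares, as in Cohen et al. (2013), to classes that are only close to linear spaces.

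**Theorem 0.** Let $\hat g_n$ minimize $\|y-g\|_n$ over a class $G_n$, and let $g_n\in G_n$ be nonrandom. Consider these conditions:

i. $G_n$ is close to a linear space $V_n$ of bounded functions, of dimension $N_n\ge1$.

ii. $G_n$ is uniformly bounded by a constant $B$.

iii. $G_n$ is close to a linear space $W_n$ with $\zeta(W_n)=o(n/\log n)$.

If i holds together with either ii or iii, then
$$\|\hat g_n-f\|_\mu^2=O_p\big(\|f-g_n\|_\mu^2+N_n/n\big).\qquad\square$$

## 3. Bounds on approximation error.

Theorem 0 calls for approximation in two directions. The networks must approximate $f$, and a linear space must approximate the networks. Let $\mathcal E(K,M)$ be the class of real functions $\int_{|\xi|\le K}e^{i\xi'x}d\nu(\xi)$, where $\nu$ is a complex measure of total variation at most $M$.

**Lemma 1.** Let $h\in\mathcal E(K,M)$, let $Q$ be a cube of side $\ell$, and let $L\ge e^2\sqrt dK\ell$ and $r\ge0$ be integers. The Taylor polynomial $p$ of $h$ of degree $L+r-1$, about any point of $Q$, satisfies
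$$\sup_Q|\partial^\alpha(h-p)|\le MK^{|\alpha|}e^{-L},\qquad|\alpha|\le r.\qquad\square$$

The embedding used by McCaffrey and Gallant takes order $K^{d+1}$ units to reach frequency $K$. Order $K^d$ units suffice.

**Theorem 1.** Let $m>d/2$ and $K_n\asymp\kappa$. There are constants $C_0(m,d)$ and $C_1(d)$ such that, if $B\ge C_0R$ and $q_n\ge C_1K_n^d$, then some $g_n\in\Lambda^c(K_n,B,q_n)$ satisfies $\|f-g_n\|_\mu=O(\delta)$. $\square$

The converse approximation holds for any number of units.

**Lemma 2.** Let $K_n\asymp\kappa$ and fix $r$. There is a $C$ such that, for large $n$ and all $q$, each $g\in\Lambda^c(K_n,\infty,q)$ has a polynomial $p$ of degree at most $C\kappa$ with $\|\partial^\alpha(g-p)\|_\infty\le1/n$ for $|\alpha|\le r$. $\square$

These two results match up to a constant factor, which is enough for rates. For logistic networks the two directions match exactly. Fix $\Gamma_n\asymp\kappa/\log^2n$ and put
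$$\lambda=\pi\kappa/\Gamma_n\asymp\log^2n,\qquad\Lambda_s=\Lambda(\Gamma_n,e^{s\lambda},\infty).$$

**Theorem 2.** Let $0<s<s'$.

a. $\Lambda_s$ is close to $\mathcal E(s'\kappa,e^{s'\lambda})$.

b. The class of real $F$ with $\|F\|_{L_2(\mathbb R^d)}\le n$ and $\hat F$ supported in $\{|\xi|\le s\kappa\}$ is close to $\Lambda_{s'}$. $\square$

We restate this in terms of linear spaces. Let $U_s$ be the real trigonometric polynomials with period $a$ in each variable and frequencies of length at most $s\kappa$. Let $W_{s,\epsilon}$ be those with period $(1+\epsilon)a$ and frequencies of length at most $(1+\epsilon)s\kappa$. Put $c_*=\omega_d(a/2\pi)^d$, where $\omega_d$ is the volume of the unit ball. Counting lattice points gives
$$\dim U_s\sim c_*s^d\kappa^d,\qquad\dim W_{s,\epsilon}\sim(1+\epsilon)^{2d}c_*s^d\kappa^d.\tag{2}$$

**Lemma 3.** Let $\mu$ be uniform, $0<s<s'$ and $\epsilon>0$.

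a. $\{h\in U_s:\|h\|_\mu\le1\}$ is close to $\Lambda_{s'}$.

b. $\Lambda_s$ is close to $W_{s,\epsilon}$.

c. There is a $C$ such that $\Lambda(\Gamma_n,\Delta_n,\infty)$ is close to $\Lambda(\Gamma_n,\Delta_n,q_n)$ whenever $\Delta_n\le e^{s\lambda}$ and $q_n\ge C\kappa^d$.

d. $\Lambda_s\cup\{f_K:K\le\kappa\log n\}$ is close to a linear space $W^*$ with $\zeta(W^*)\le\kappa^d(\log n)^C$. $\square$

## 4. Convergence in $L_2$-norm and of derivatives.

Theorems 0 and 1 and Lemma 2 give the optimal rate for the cosine squasher. No upper bound on the number of units is needed.

**Theorem 3.** Let $m>d/2$, $K_n\asymp\kappa$ and $q_n\ge C_1K_n^d$. Let $\hat g_n$ be a least squares network in $\Lambda^c(K_n,B,q_n)$. Suppose either that $C_0R\le B<\infty$, or that $B=\infty$ and Assumption 2 holds. Then
$$\|\hat g_n-f\|_\mu^2=O_p\big(n^{-2m/(2m+d)}\big).\tag{3}$$
Under Assumption 2, for every closed cube $\mathcal X'\subset\mathcal X$ and every $|\alpha|<m$,
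$$\|\partial^\alpha\hat g_n-\partial^\alpha f\|_{L_2(\mathcal X')}^2=O_p\big(n^{-2(m-|\alpha|)/(2m+d)}\big).\qquad\square\tag{4}$$

These are the optimal rates of Stone (1982), so only the constant remains to be improved. For $J\ge1$ define
$$A_J=\frac1{J^2}\sum_{j,k=1}^J\Big(\frac{\min(j,k)}J\Big)^{d/m}.$$
Then $A_1=1$, and $A_J\to A_\infty=2m^2/\{(m+d)(2m+d)\}$.

**Theorem 4.** Let Assumption 3 hold and let $m>0$. Fix $T>0$ and $J\ge1$, and put $s_j=T(j/J)^{1/m}$. Suppose that
$$\Gamma_n\asymp\frac\kappa{\log^2n},\qquad\frac{\Gamma_n\log\Delta_{jn}}{\pi\kappa}\to s_j,\qquad q_n\ge C\kappa^d,$$
with $C$ sufficiently large. Let $\hat g_j$ be a least squares network in $\Lambda(\Gamma_n,\Delta_{jn},q_n)$, and let $\bar g=J^{-1}\sum_j\hat g_j$. Then
$$n^{2m/(2m+d)}\|\bar g-f\|_\mu^2\le R^2a^{-d}T^{-2m}+\sigma^2c_*A_JT^d+o_p(1).\tag{5}$$
For $J=1$ the constant is exact: for each $\eta>0$ there are $f_n\in\mathcal F(m,R)$ for which the left side exceeds the constant minus $\eta$ with probability tending to one. $\square$

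The average $\bar g$ is itself a single hidden layer network. As $J$ grows, the best constant in (5) tends to Pinsker's constant
$$P^*=\min_{T>0}\big\{R^2a^{-d}T^{-2m}+\sigma^2c_*A_\infty T^d\big\}.$$
The best constant for $J=1$ is $A_\infty^{-2m/(2m+d)}P^*$, which is strictly larger. The next statement is Pinsker's lower bound in the form needed here. We prove it for completeness.

**Theorem 5.** Let Assumption 3 hold with normal errors. For any estimators $\tilde f_n$ and any $\eta>0$,
$$\sup_{f\in\mathcal F(m,R)}\Pr\big\{n^{2m/(2m+d)}\|\tilde f_n-f\|_\mu^2>P^*-\eta\big\}\to1.\qquad\square$$

So far the weight bounds depend on $m$, $R$ and $\sigma$. To choose them from the data, we hold out $n'=\lceil n/\log n\rceil$ further observations. The total sample size is $n(1+o(1))$, so neither rates nor constants are affected. Given bounded candidates $g_1,\dots,g_M$ computed from the training set, and numbers $w_j\ge0$, let $\hat\jmath$ minimize
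$$\frac1{n'}\sum_{t=n+1}^{n+n'}[y_t-g_j(x_t)]^2+\eta_n\|g_j\|_\infty^2+w_j,\qquad\eta_n=\frac{M\log^4n}n.\tag{6}$$

**Lemma 4.** Let $L_j=\|g_j-f\|_\mu$ and let $k=k_n$ be a nonrandom index. With probability tending to one,
$$\Big(1-\frac1{\log n}\Big)L_{\hat\jmath}^2+w_{\hat\jmath}\le\Big(1+\frac1{\log n}\Big)L_k^2+w_k+2\eta_n\big(1+\|g_k\|_\infty^2\big).\qquad\square$$

**Corollary 1.** Let $K$, $B$ and $\Gamma$ range over the powers of two in $[1,n]$.

a. Take as candidates the least squares networks in $\Lambda^c(K,B,n)$, with $w=K^d/n$. For every $m>d/2$ and $R>0$, the network selected by (6) satisfies (3). Under Assumption 2 it also satisfies (4).

b. Compute the least squares networks in $\Lambda(\Gamma,n^l,n)$ for the integers $1\le l\le\log^2n$. Take as candidates all averages of at most $\log\log n$ of them, with $w=0$. Under Assumption 3, for every $m>0$ and $R>0$, the selected network $\tilde g_n$ satisfies
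$$n^{2m/(2m+d)}\|\tilde g_n-f\|_\mu^2\le P^*+o_p(1).\qquad\square$$

## 5. Summary and Directions for Further Research.

Corollary 1a applies to every regression model covered by McCaffrey and Gallant. It replaces their exponent $2m/(2m+d+5)-\epsilon$ by the optimal $2m/(2m+d)$. For $m=d=2$, for example, the exponent rises from below $4/11$ to $2/3$. Symmetry of the errors, moments beyond the second, and knowledge of $m$ are no longer required. Bound (4) answers their question about derivatives on interior cubes. For uniform inputs and normal errors, Corollary 1b and Theorem 5 show that averaged logistic networks are asymptotically minimax, constant included.

The price is large outer weights. The bound is $n^{O(\kappa)}$ for the cosine squasher, whose units are kept in their analytic range, and $n^{O(\log n)}$ for the logistic networks of Theorem 4. We do not claim the optimal rate for the weight bounds that McCaffrey and Gallant chose. It would be useful to know whether cosine squasher networks with polynomially bounded weights can avoid a logarithmic loss for all $m$.

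Other open questions are the constant for nonuniform inputs and the behavior of derivatives at the boundary. Like the theorem they improve, our results concern global minimizers and do not address how to compute them.

## Mathematical Appendix.

We use two standard facts. First, apply the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) to the Gram matrix of an orthonormal basis of $W$. For $0<\epsilon<1$, it gives
$$\Pr\big\{\,|\|w\|_n^2-\|w\|_\mu^2|\le\epsilon\|w\|_\mu^2\text{ for all }w\in W\big\}\ge1-2\dim(W)e^{-n\epsilon^2/(3\zeta(W))}.$$
Since $\dim W\le\zeta(W)$, the condition $\zeta(W)=o(n/\log n)$ implies
$$\|w\|_n=(1+o_p(1))\|w\|_\mu\quad\text{uniformly in }w\in W.\tag{A1}$$

Second, given a compact subset of an open cube, there is a smooth $\chi$ with $0\le\chi\le1$ that equals one on the subset, is compactly supported in the cube, and satisfies
$$|\hat\chi(\xi)|\le C\exp(-|\xi|^{1/2}).\tag{A2}$$
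See Hörmander (1983, Sections 1.3 and 1.4). We call such a function a cutoff.

**Proof of Theorem 0.** Let $h=\hat g_n-g_n$, and let $\Pi$ be the sample projection onto $V_n$. Condition i gives $\|(I-\Pi)h\|_n\le C/n$. Since $\|y-\hat g_n\|_n\le\|y-g_n\|_n$,
$$\|h\|_n^2\le2\langle e+f-g_n,h\rangle\le2\big(\|\Pi e\|_n+\|f-g_n\|_n\big)\|h\|_n+C\|e\|_n/n .$$
Now $E\|\Pi e\|_n^2\le\sigma^2N_n/n$ and $E\|f-g_n\|_n^2=\|f-g_n\|_\mu^2$. Hence $\|h\|_n^2$ has the asserted order. Under iii, (A1) transfers this to $\|h\|_\mu^2$.

Under ii, $h$ is within $O(1/n)$ of some $v\in V_n$ with $\|v\|_\infty\le b=2B+1$. Let $Z_r$ be the supremum of $|\|v\|_n^2-\|v\|_\mu^2|$ over $v\in V_n$ with $\|v\|_\infty\le b$ and $\|v\|_\mu\le r$. Let $\varepsilon_t$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12), followed by Cauchy–Schwarz in an orthonormal basis, give
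$$EZ_r\le8b\,E\sup_v\Big|\frac1n\sum_t\varepsilon_tv(x_t)\Big|\le8br\sqrt{N_n/n}.$$
Thus $Z_r\le r^2/2$ with probability at least $1-16b\sqrt{N_n/n}/r$. On that event, rescaling shows that $\|v\|_\mu^2\le\max(r^2,2\|v\|_n^2)$ for all $v\in V_n$ with $\|v\|_\infty\le b$. Take $r$ to be a large multiple of $\sqrt{N_n/n}$. $\square$

**Proof of Lemma 1.** The function $\partial^\alpha p$ is the Taylor polynomial of $\partial^\alpha h\in\mathcal E(K,MK^{|\alpha|})$ of degree $L'-1$, where $L'=L+r-|\alpha|\ge L$. The remainder for each exponential is at most $(\sqrt dK\ell)^{L'}/L'!\le(e\sqrt dK\ell/L')^{L'}\le e^{-L}$. $\square$

**Proof of Theorem 1.** Write $K=K_n$. Since $m>d/2$, Cauchy–Schwarz gives $f_K\in\mathcal E(K,M)$ with $M=C(m,d)R$. Let $L=\lceil50dK\rceil$, and let $p$ be the Taylor polynomial of $f_K$ of degree $L-1$ about the origin. By Lemma 1, $|p-f_K|\le Me^{-L}$ on $[0,2\pi]^d$. The absolute values of the coefficients of $p$ sum to at most $Me^{\sqrt dK}$.

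Put $z_k(x)=n\sin(x_k/n)$ and $g_n(x)=p(z(x))$. For $x\in\mathcal X$ we have $z(x)\in[0,2\pi]^d$ and $|z(x)-x|\le C/n^2$. Since $|\nabla f_K|\le MK$,
$$\|g_n-f_K\|_\infty\le M(e^{-L}+CK/n^2)=O(1/n).$$
Hence $\|g_n\|_\infty\le2M=:C_0R$ for large $n$, and $\|f-g_n\|_\mu=O(\delta)$ by (1).

It remains to write $g_n$ as an admissible network. Expanding the products of sines in complex exponentials gives
$$g_n(x)=\sum_{k\in\mathbb Z^d,\ \sum|k_j|<L}\big[a_k\cos(k'x/n)+b_k\sin(k'x/n)\big],\qquad\sum_k(|a_k|+|b_k|)\le2Me^{\sqrt dK}n^L .$$
Now use
$$\cos v=\frac{\sin(v+1/n)-\sin(v-1/n)}{2\sin(1/n)},\qquad\sin v=2\psi(v)-1\quad(|v|\le\pi/2).$$
All arguments are $O(L/n)$, so the second identity applies. The resulting network has at most $3(2L)^d\le C_1K^d$ units. Its outer weights have total size at most $CMe^{\sqrt dK}n^{L+1}\le n^{100dK}$. Its inner weights and biases have total size at most $3(2L)^dL/n$, which tends to zero because $d+1<2m+d$. Any remaining units get zero weights. $\square$

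**Proof of Lemma 2.** On $\mathcal X$ each argument $v_j=\gamma_j'x+\gamma_{j0}$ satisfies $|v_j|\le2\pi/4$. Thus $g=\beta_0+\sum_j\beta_j(1+\sin v_j)/2$. Replace the sine by its Taylor polynomial of degree $L+r-1$, where $L=\lceil C'\kappa\rceil$ and $C'\ge5$. Since $|\gamma_{jk}|\le1$, every derivative of order at most $r$ changes by at most
$$n^{100dK_n}(\pi/2)^L/L!\le n^{100dK_n}(5/L)^L\le n^{100dK_n-C'\kappa/(2m+d)} .$$
This is at most $1/n$ when $C'$ is large. $\square$

**Proof of Theorem 2.** Write $\Gamma=\Gamma_n$. The Fourier transform of $\psi'$ is $\varphi(\omega)=\pi\omega/\sinh(\pi\omega)\ge e^{-\pi|\omega|}$.

a. Fourier inversion gives
$$\psi(v)=\frac12+\int_0^\infty\frac{\sin(\omega v)}{\sinh(\pi\omega)}\,d\omega .$$
Restrict the integral to $e^{-s'\lambda}\le\omega\le s'\lambda/\pi$. For $|v|\le2\rho\Gamma$ the error is at most $C\Gamma e^{-s'\lambda}$. Each unit then becomes an element of $\mathcal E(s'\kappa,C\lambda)$, because $\Gamma s'\lambda/\pi=s'\kappa$. Summing over the units gives error $C\Gamma e^{-(s'-s)\lambda}=O(1/n)$ and total variation at most $C\lambda e^{s\lambda}\le e^{s'\lambda}$.

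b. For $u$ in the unit sphere $S$ and $b\in\mathbb R$, define the real function
$$w(u,b)=\frac1{2(2\pi)^d}\int_{\mathbb R}\frac{ir|r|^{d-1}\hat F(ru)}{\varphi(r/\Gamma)}e^{irb}\,dr .$$
When $d=1$, $S=\{-1,1\}$ carries counting measure. We have $\int e^{irb}\Gamma\psi'(\Gamma(v-b))\,db=\varphi(r/\Gamma)e^{irv}$. Integrate this in $v$ from $0$ to $u'x$, and use Fourier inversion in polar coordinates, to get
$$F(x)-F(0)=\int_S\int_{\mathbb R}w(u,b)\big[\psi(\Gamma(u'x-b))-\psi(-\Gamma b)\big]\,db\,du .$$
Fubini's theorem applies because $\hat F$ is integrable with compact support. By Plancherel's theorem,
$$\int_S\int_{\mathbb R}w^2\,db\,du=C\int\frac{|\xi|^{d+1}|\hat F(\xi)|^2}{\varphi(|\xi|/\Gamma)^2}\,d\xi\le CD^2,\qquad D=n\kappa^{(d+1)/2}e^{s\lambda}.$$
Also $|F(0)|\le CD$.

For $x\in\mathcal X$ and $|b|>\rho$, the bracket is at most $e^{-\Gamma(|b|-\rho+1)}$ in absolute value. That range therefore contributes at most $CDe^{-\Gamma}=O(1/n)$. What remains is a constant plus a mixture of admissible units, with total weight at most $CD\le e^{s'\lambda}$. The units are uniformly continuous in $(u,b)$, so finite networks with no larger total weight approximate the mixture uniformly on $\mathcal X$. $\square$

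**Proof of Lemma 3.**

a. Take a cutoff $\chi$ equal to one on $\mathcal X$, and let $s<s''<s'$. The Fourier coefficients of $h$ have absolute sum at most $C\kappa^{d/2}$. By (A2), deleting the frequencies above $s''\kappa$ from $\chi h$ changes it by $O(1/n)$ uniformly. The result has $L_2(\mathbb R^d)$ norm at most $C\kappa^{d/2}\le n$. Apply Theorem 2b.

b. By Theorem 2a it suffices to treat $\mathcal E(s''\kappa,e^{s''\lambda})$ with $s''=(1+\epsilon/2)s$. Take a cutoff equal to one on $\mathcal X$ and supported in the concentric cube of side $(1+\epsilon)a$. For $|\xi|\le s''\kappa$, expand $\chi(x)e^{i\xi'x}$ in a Fourier series on that cube. By (A2), the coefficients at frequencies above $(1+\epsilon)s\kappa$ have absolute sum $O(e^{-c\sqrt\kappa})$. Delete these terms, integrate against $\nu$, and take real parts. The error is $O(e^{s''\lambda-c\sqrt\kappa})=O(1/n)$.

c. A network in $\Lambda(\Gamma_n,\Delta_n,\infty)$ is a convex combination of networks in $\Lambda(\Gamma_n,\Delta_n,1)$. Replace each of these by its approximant in $W_{s,1}$. By Carathéodory's theorem, the resulting function is a convex combination of at most $\dim W_{s,1}+1$ of the approximants. Now restore the corresponding networks. Each of the two replacements costs $O(1/n)$.

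d. The class is close to $\mathcal E(\kappa\log n,e^{C\log^2n})$. Divide $\mathcal X$ into equal cubes of side $\ell\asymp1/(\kappa\log n)$. Let $W^*$ consist of the functions that are polynomials of degree below $L=\lceil\log^3n\rceil$ on each cube. Lemma 1 gives closeness. Expanding in products of Legendre polynomials shows that, on a cube $Q$ of side $\ell$, a polynomial of degree below $L$ satisfies
$$\sup_Qp^2\le L^{2d}\ell^{-d}\int_Qp^2.\tag{A3}$$
This gives the bound on $\zeta(W^*)$. $\square$

**Proof of Theorem 3.** Let $V_n$ be the polynomials of degree at most $C\kappa$. By Lemma 2, Condition i of Theorem 0 holds with $N_n=O(\kappa^d)$. If $B<\infty$, Condition ii holds. Under Assumption 2, (A3) gives $\zeta(V_n)=O(\kappa^{2d})$. This is $o(n/\log n)$ because $m>d/2$, so Condition iii holds. Theorems 0 and 1 now give (3).

For (4), Lemmas 1 and 2 provide a polynomial $p$ of degree $O(\kappa)$ that agrees with $\hat g_n-f_\kappa$ to within $O(1/n)$ on $\mathcal X$, together with all derivatives of order at most $m$. By (1), (3) and Assumption 2, $\|p\|_{L_2(\mathcal X)}=O_p(\delta)$.

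Legendre's differential equation implies
$$\int_{-1}^1(1-v^2)h'(v)^2dv\le L(L+1)\int_{-1}^1h(v)^2dv$$
for polynomials $h$ of degree at most $L$. Apply this in one coordinate at a time, on $|\alpha|$ nested cubes between $\mathcal X$ and $\mathcal X'$. It gives $\|\partial^\alpha p\|_{L_2(\mathcal X')}\le C\kappa^{|\alpha|}\|p\|_{L_2(\mathcal X)}$. Together with (1), this proves (4). $\square$

**Proof of Theorem 4.** Put $v(s)=\sigma^2c_*s^d\delta^2$. We repeatedly use $1/n=o(\delta^2)$ and $\|y\|_n=O_p(1)$.

*Step 1: comparison of norms.* Take $W^*$ from Lemma 3d with $s=2T$. It satisfies (A1). By (1) and Markov's inequality, $f-f_{\kappa\log n}$ is $o_p(\delta)$ in both norms. Hence, uniformly over $h$ in any class close to $W^*$,
$$\|h-f\|_n=(1+o_p(1))\|h-f\|_\mu+o_p(\delta).\tag{A4}$$

*Step 2: reduction to unlimited width.* The vectors of fitted values of $\Lambda(\Gamma_n,\Delta_{jn},\infty)$ form the convex hull of a compact subset of $\mathbb R^n$. So this class has a least squares network $\hat g_j^\infty$. By convexity and Lemma 3c,
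$$\|\hat g_j-\hat g_j^\infty\|_n^2\le\|y-\hat g_j\|_n^2-\|y-\hat g_j^\infty\|_n^2=O_p(1/n).$$
By (A1) the same order holds in $\|\cdot\|_\mu^2$. We may therefore assume $q_n=\infty$.

Write $u_j=\hat g_j-f$ and $r_j=y-\hat g_j=e-u_j$. Apply Theorem 0, using Lemma 3b and 3d for its conditions and Theorem 2b to approximate $f_{s_j\kappa/2}$. With (A4) this gives $\|u_j\|_n=O_p(\delta)$.

*Step 3: the errors.* If a vector $h$ depends only on the inputs and $\|h\|_n=O_p(\delta)$, computing the conditional variance gives
$$\langle e,h\rangle=O_p(\delta/\sqrt n)=o_p(\delta^2).\tag{A5}$$
If $\Pi$ is an orthogonal projection of rank $N\le C\kappa^d$ that depends only on the inputs, then
$$\|\Pi e\|_n^2=\sigma^2N/n+o_p(\delta^2).\tag{A6}$$
For bounded errors this holds because the conditional variance of $e'\Pi e$ is $O(N)$. In general, split $e$ into a bounded centered part and a centered remainder $\tilde e$ of arbitrarily small variance. The conditional mean of $\|\Pi\tilde e\|_n^2$ is $\operatorname{Var}(\tilde e_1)N/n$, and (A6) follows.

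Let $\Pi_s$ be the sample projection onto $U_s$, and let $z_s\in U_s$ have fitted values $\Pi_se$. Since $\zeta(U_s)=\dim U_s$, (A1) shows that $\Pi_s$ has rank $\dim U_s$ with probability tending to one. By (2) and (A6),
$$\|z_s\|_n^2=v(s)+o_p(\delta^2).$$
Also $\|z_s\|_\mu\le1$ with probability tending to one, and we work on that event. By Lemma 3a and Theorem 2b, the functions $z_s$, $f_{s\kappa}$ and their sum are close to $\Lambda_{s'}$ for every $s'>s$.

*Step 4: each residual is nearly orthogonal to the smaller spaces.* By convexity, every $g\in\Lambda(\Gamma_n,\Delta_{kn},\infty)$ satisfies
$$\langle r_k,g\rangle\le\langle r_k,\hat g_k\rangle\le\|y\|_n^2/4 .$$
This class is symmetric and equals $\Delta_{kn}e^{-s\lambda}\Lambda_s$. For $s<s_k$ the factor $\Delta_{kn}e^{-s\lambda}$ grows faster than any power of $n$. Since $\|r_k\|_n\le\|y\|_n$,
$$\langle r_k,h\rangle=O_p(1/n)\quad\text{uniformly over any class close to }\Lambda_s,\quad s<s_k.\tag{A7}$$

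*Step 5: the correlation of each fit with the errors.* We claim that
$$\langle e,u_j\rangle=v(s_j)+o_p(\delta^2).\tag{A8}$$
Fix $0<\epsilon<1/2$. Let $s=(1-\epsilon)s_j$, and let $\Pi$ be the sample projection onto $W=W_{(1+\epsilon)s_j,\epsilon}$. By Lemma 3b, the functions $\hat g_j$, $z_s$ and $f_{s\kappa}$ are close to $W$. Decompose
$$\langle e,u_j\rangle=\langle z_s,u_j\rangle+\langle\Pi e-z_s,u_j\rangle+\langle e,(I-\Pi)\hat g_j\rangle-\langle e,(I-\Pi)f\rangle .$$
The first term is $\langle z_s,e\rangle-\langle z_s,r_j\rangle=v(s)+o_p(\delta^2)$, by (A7). The third is $O_p(1/n)$. The fourth is $o_p(\delta^2)$ by (A5), because $\|(I-\Pi)f\|_n\le\|f-f_{s\kappa}\|_n+O(1/n)$.

For the second term, use $\|\Pi z_s-z_s\|_n=O(1/n)$, (2) and (A6):
$$\|\Pi e-z_s\|_n^2=\|\Pi e\|_n^2-\|z_s\|_n^2+O_p(1/n)\le C\epsilon\delta^2+o_p(\delta^2).$$
Neither $C$ nor the bound $\|u_j\|_n=O_p(\delta)$ depends on $\epsilon$. Letting $\epsilon\to0$ proves (A8).

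*Step 6: the upper bound.* Fix $0<\theta<1$ and $j\le k$. Put $s=\theta s_k$ and $g^\circ=f_{s\kappa}+z_s$. Since $g^\circ$ is close to the $k$th estimation space, $\|r_k\|_n\le\|y-g^\circ\|_n+O(1/n)$. For $j<k$, (A7) applied to $g^\circ$ and $\hat g_j$ gives $\langle r_j,r_k\rangle=\langle y-g^\circ,r_k\rangle+O_p(1/n)$. So for all $j\le k$,
$$\langle r_j,r_k\rangle\le\|y-g^\circ\|_n^2+O_p(1/n).$$
Now $y-g^\circ=(f-f_{s\kappa})+(I-\Pi_s)e$. By (A4) and (A5),
$$\|y-g^\circ\|_n^2=\|f-f_{s\kappa}\|_\mu^2+\|e\|_n^2-v(s)+o_p(\delta^2).$$
Insert these relations and (A8) in the identity
$$\langle u_j,u_k\rangle=\langle r_j,r_k\rangle-\|e\|_n^2+\langle e,u_j\rangle+\langle e,u_k\rangle .$$
The result is
$$\langle u_j,u_k\rangle\le\|f-f_{\theta s_k\kappa}\|_\mu^2+v(s_j)+(1-\theta^d)v(T)+o_p(\delta^2),\qquad j\le k.$$

Average over all $J^2$ pairs, using symmetry. The terms $v(s_{\min(j,k)})$ average to $A_Jv(T)$. By Plancherel's theorem, the first terms average to at most
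$$\frac1{(2\pi a)^d}\int\Big(\frac{\#\{j:\theta s_j\kappa<|\xi|\}}J\Big)^2|\hat F(\xi)|^2d\xi .$$
By the choice of the $s_j$, the fraction in parentheses is at most $(|\xi|/\theta T\kappa)^m$. So the expression is at most $R^2a^{-d}(\theta T)^{-2m}\delta^2$. This bounds $\|\bar g-f\|_n^2$. Let $\theta\to1$ and apply (A4) to obtain (5).

*Step 7: exactness for $J=1$.* Take a nonzero cutoff $\chi$ supported in $\mathcal X$. Let $f=f_n$ be the multiple of $\chi(x)\cos((1+\epsilon)T\kappa x_1)$ with $\|f\|_m=R$. Then
$$\|f\|_\mu^2\sim R^2a^{-d}((1+\epsilon)T)^{-2m}\delta^2 .$$
Theorem 2a with $s'=(1+\epsilon/2)T$, together with (A2), gives $\int f\hat g_1\,d\mu=O(1/n)$. Therefore
$$\|\hat g_1-f\|_\mu^2=\|f\|_\mu^2+\|\hat g_1\|_\mu^2+O(1/n).$$
For $s<T$, (A7) and (A5) give
$$\langle z_s,\hat g_1\rangle=\|z_s\|_n^2+\langle e,\Pi_sf\rangle+O_p(1/n)=v(s)+o_p(\delta^2).$$
By Cauchy–Schwarz and (A1), $\|\hat g_1\|_\mu^2\ge v(s)+o_p(\delta^2)$. Take $s$ near $T$ and $\epsilon$ small. $\square$

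**Proof of Theorem 5.** The minimizer $T_*$ in the definition of $P^*$ satisfies
$$R^2a^{-d}=\frac{md\,\sigma^2c_*T_*^{2m+d}}{(m+d)(2m+d)},\qquad P^*=\frac{m\,\sigma^2c_*T_*^d}{m+d}.$$
Fix $T<T_*$ with $(T/T_*)^dP^*>P^*-\eta$. Let $\phi_k$ be the $\mu$-orthonormal sines and cosines of period $a$ with frequencies $0<|\xi_k|<T\kappa$. Draw $f=\sum_k\theta_k\phi_k$ with independent coefficients
$$\theta_k\sim N(0,\tau_k^2),\qquad\tau_k^2=\frac{\sigma^2}n\big[(T\kappa/|\xi_k|)^m-1\big].$$

Let $\chi$ be a cutoff equal to one on $\mathcal X$, so that $\chi f$ extends $f$ from $\mathcal X$ to $\mathbb R^d$. By dominated convergence, $\|\chi e^{i\xi'x}\|_m^2\sim|\xi|^{2m}\int\chi^2$ as $|\xi|\to\infty$. Each fixed $\tau_k$ tends to zero. Pairing sines with cosines and passing to a Riemann integral gives
$$E\|\chi f\|_m^2\to R^2(T/T_*)^{2m+d}a^{-d}\int\chi^2 .$$
Choose $\chi$ with $\int\chi^2$ so near $a^d$ that the limit is below $R^2$. By Markov's inequality, the prior probability of $\mathcal F(m,R)$ is then bounded away from zero for large $n$.

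The posterior of $\theta$ is normal. By (A1), with probability tending to one its covariance matrix dominates $(1-o(1))\operatorname{diag}(p_k)$, where
$$p_k=\frac1{\tau_k^{-2}+n/\sigma^2}=\frac{\sigma^2}n\big[1-(|\xi_k|/T\kappa)^m\big],\qquad\sum_kp_k\sim(T/T_*)^dP^*\delta^2 .$$
Under the posterior, $\theta$ is then the sum of a centered normal vector with this diagonal covariance and an independent vector. By Anderson (1955), a centered normal law gives no more probability to any ball than to the centered ball of the same radius. So the posterior probability that $\|\tilde f_n-f\|_\mu^2\le(P^*-\eta)\delta^2$ is at most
$$\Pr\Big\{(1-o(1))\sum_kp_kZ_k^2\le(P^*-\eta)\delta^2\Big\},$$
where the $Z_k$ are independent standard normal variables. This tends to zero by Chebyshev's inequality, since $\sum_kp_k^2=o(\delta^4)$.

The probability of that event under the joint law of $f$ and the data therefore tends to zero. It still does so conditionally on $f\in\mathcal F(m,R)$, which proves the theorem. $\square$

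**Proof of Lemma 4.** Condition on the training set and put $h_j=g_j-g_k$. Let $D_j$ be the average, over the held out observations, of
$$(y-g_j)^2-(y-g_k)^2=h_j(g_j+g_k-2f)-2eh_j .$$
Its mean is $L_j^2-L_k^2$, and its variance is at most $(\|h_j\|_\infty^2+4\sigma^2)(L_j+L_k)^2/n'$. Apply Chebyshev's inequality and a union bound. With probability at least $1-1/\log n$, for all $j$ and large $n$,
$$\begin{aligned}|D_j-L_j^2+L_k^2|&\le(L_j+L_k)\big[(\|h_j\|_\infty^2+4\sigma^2)M\log n/n'\big]^{1/2}\\&\le\frac{L_j^2+L_k^2}{\log n}+\eta_n\big(1+\|g_j\|_\infty^2+\|g_k\|_\infty^2\big).\end{aligned}$$
The selection rule gives $D_{\hat\jmath}+\eta_n\|g_{\hat\jmath}\|_\infty^2+w_{\hat\jmath}\le\eta_n\|g_k\|_\infty^2+w_k$. Combine the two inequalities. $\square$

**Proof of Corollary 1.** In both parts $M=n^{o(1)}$, so $\eta_n=n^{-1+o(1)}=o(\delta^2)$.

a. Apply Lemma 4 to the candidate with $\kappa\le K<2\kappa$ and a fixed $B\ge C_0R$. Its width $n$ exceeds $C_1K^d$ for large $n$. By Theorem 3,
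$$L_{\hat\jmath}^2+\hat K^d/n=O_p(\delta^2),$$
where $\hat K$ is the selected value. This gives (3) and $\hat K=O_p(\kappa)$. Hence the selected network lies in $\Lambda^c(C\kappa,\infty,n)$ with probability as near one as we wish, if $C$ is large. The proof of (4) used only this membership, (3) and Assumption 2.

b. Fix $J$ and $T$. Choose a power of two $\Gamma\asymp\kappa/\log^2n$, and put $l_j=\lceil\pi s_j\kappa/(\Gamma\log n)\rceil\asymp\log n$. For large $n$ the corresponding average $\bar g$ is a candidate, and Theorem 4 applies to it.

Let $m'=\min(m,d/4)$. Cauchy–Schwarz gives $\|f_\kappa\|_\infty\le C\kappa^{d/2-m'}$. Lemma 3d, (1) and (5) give $\|\bar g-f_\kappa\|_\infty=O_p(\kappa^{d/2-m}\log^Cn)$. Consequently
$$\eta_n\big(1+\|\bar g\|_\infty^2\big)=O_p\big(n^{o(1)}\kappa^{-2m'}\delta^2\big)=o_p(\delta^2).$$
By Lemma 4, $\tilde g_n$ satisfies (5). This holds for every $J$ and $T$, and the infimum of the constants in (5) is at most $P^*$. $\square$
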